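# Submodular Maximization with Distributed Constraints in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ agents picks one action from a private set in order to maximize a common monotone submodular function. Sequential greedy attains ratio $1/2$ with one announced action per agent, however large the action sets are, but it takes $n$ rounds. Known constant-factor algorithms with polylogarithmically many rounds pay for the logarithm of the number of actions, which is large when actions are trajectories. We remove both costs. For every fixed $\varepsilon>0$, our algorithm attains $1-1/e-\varepsilon$ in $O(\log n)$ broadcast rounds, and each agent announces $O(1/\varepsilon)$ actions in total. With exactly one announcement per agent it attains $1/2-\varepsilon$. Neither bound depends on the action sets. We also show that $\Omega(\log n)$ rounds are necessary for any constant ratio when agents can evaluate only actions they own or have heard announced, and announce a constant number each. The main tool is an entropy-like potential defined for every monotone submodular function.

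## 1 Introduction

Teams of autonomous agents often have far more capacity to compute than to communicate. The questions they face include:

- *(Exploration)* Which trajectory should each robot follow so that the team maps as much as possible?
- *(Sensing)* Which measurement schedule should each sensor use to maximize the joint information gain?
- *(Summarization)* Which batch of records should each data owner contribute to a shared summary?

Each is an instance of

$$\text{maximize } f(S)\quad\text{subject to}\quad |S\cap Y_i|\le 1\ \text{ for } i=1,\dots,n, \tag{1}$$

where $f$ is monotone submodular and $Y_i$ is the action set of agent $i$. The sets $Y_i$ can be enormous. A robot with five moves per step has $5^s$ plans of length $s$.

Robey et al. (2021) identified two defects of the standard sequential greedy solution: its ratio is only $1/2$, and each agent must wait for all of its predecessors. Their algorithm CDCG repairs the first defect. It converges to $1-1/e$, the best ratio possible in polynomial time unless P = NP. Its agents also act simultaneously, but its error bound after $t$ iterations scales as $n^{5/2}/t$, so the guarantee gives no saving in rounds.

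This paper asks whether the waiting is necessary. Can the agents reach $1-1/e$ in very few rounds, while sending as little as sequential greedy does and remaining equally indifferent to the size of the action sets?

**Contributions.** We show that they can. Our algorithm, Multiscale Parallel Greedy (MPG), has the following guarantees for fixed $\varepsilon$.

| Algorithm | Ratio | Rounds | Actions announced per agent |
|---|---|---|---|
| Sequential greedy | $1/2$ | $n$ | $1$ |
| MPG, one sweep | $1/2-\varepsilon$ | $O(\log n)$ | $1$ |
| MPG, $\lceil 1/\varepsilon\rceil$ sweeps | $1-1/e-\varepsilon$ | $O(\log n)$ | $\lceil 1/\varepsilon\rceil$ |

Nothing other than these actions is communicated. The hidden constant is $2^{O(1/\varepsilon)}$, and a variant uses $O(\varepsilon^{-5}\log^2(n/\varepsilon))$ rounds instead. A lower bound shows that $\log n$ is the correct order for protocols with a constant number of announcements per agent.

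## 2 Related work

Sequential greedy is due to Fisher et al. (1978), and the centralized $1-1/e$ guarantee to Calinescu et al. (2011). Further distributed continuous methods for (1) were given by Rezazadeh and Kia (2021) and Zhang et al. (2025). Like that of CDCG, their iteration bounds grow polynomially with the size of the problem.

A second line of work keeps the greedy decision and limits what each agent sees (Gharesifard and Smith, 2017; Grimsman et al., 2018). Sun et al. (2020) showed that greedy agents scheduled in $r$ rounds have worst-case ratio of order $r/n$. Corah and Michael (2018) assign agents to rounds at random and bound the loss by the pairwise redundancy between agents. We use their random schedule. We replace the greedy decision, and need no assumption on redundancy.

The adaptive complexity literature begins with Balkanski and Singer (2018). For matroids, Balkanski et al. (2019), Chekuri and Quanrud (2019), and Ene et al. (2019) obtain $1-1/e-\varepsilon$ in $O_\varepsilon(\log|Y|\log n)$ or $O_\varepsilon(\log^2|Y|)$ rounds of queries, where $Y=\bigcup_iY_i$. Sample-and-prune methods (Kumar et al., 2013) also pay for $\log|Y|$ when messages are small. Barbosa et al. (2016) use a constant number of rounds, but first redistribute all elements at random. Our rounds count communication only, and an agent may query adaptively between them.

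The closest work is that of Assadi and Khanna (2018), who study a cardinality constraint $k$ with arbitrarily partitioned data. For general submodular functions, their protocol needs $O(\log|Y|)$ rounds when messages are small. For coverage functions they avoid this dependence by having each machine repeatedly summarize its own collection. That protocol loses a factor $O(rk^{1/(r+1)})$ in $r$ rounds, which is $O(\log k)$ at best. To our knowledge, no constant ratio was known for (1) with $\mathrm{polylog}(n)$ rounds, $\mathrm{poly}(n)$ announced actions, and unrestricted action sets.

We borrow several other ideas. Passing from $1/2$ to $1-1/e$ by repeated sweeps follows Streeter et al. (2009) and Badanidiyuru and Vondrák (2014). Our choice among thresholds is a variant of the multiscale experts algorithm of Bubeck et al. (2017). Potentials that mix rescaled copies of an objective appear in Filmus and Ward (2014), for a different purpose. Our hard instance is layered, as in Balkanski and Singer (2018) and Li et al. (2020). The new part of the argument is Lemmas 4–6.

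## 3 Preliminaries

**Notation.** Vectors are nonnegative and indexed by actions. We write $|x|=\sum_ax_a$, and $e_a$ for a unit vector. For a set function $h$, let $h(a)=h(\{a\})$, $h(a\mid S)=h(S\cup\{a\})-h(S)$, and $\bar h(x)=\sum_ax_ah(a)$. For any function $H$ of vectors, let $H(u\mid v)=H(u+v)-H(v)$.

**Background and relevant definitions.** All set functions satisfy $h(\varnothing)=0$. Such a function is *monotone* if $h(a\mid S)\ge0$ always. A monotone function is *submodular* if $h(a\mid S)$ is nonincreasing in $S$.

Let $Z(x)$ contain each action $a$ independently with probability $1-e^{-x_a}$. The *Poisson extension* of $h$ is $H(x)=\mathbb E\,h(Z(x))$, a reparametrization of the multilinear extension. Since $Z(x+y)$ is distributed as the union of independent copies of $Z(x)$ and $Z(y)$,

$$\partial_aH(x)=\mathbb E\,h(a\mid Z(x)),\qquad H(se_a\mid x)=(1-e^{-s})\,\partial_aH(x). \tag{2}$$

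If $h$ is monotone, then $H$ is nondecreasing. If $h$ is also submodular, then $\nabla H$ is nonincreasing in every coordinate. In that case $H(u\mid v)$ is nonincreasing in $v$, the map $s\mapsto H(su\mid v)$ is concave, and

$$\langle\nabla H(u+v),u\rangle\le H(u\mid v)\le\langle\nabla H(v),u\rangle. \tag{3}$$

In particular, $H(x)\le\bar h(x)$.

## 4 Problem Statement

**Problem 1 (Distributed constraints with announced actions).** Let $Y_1,\dots,Y_n$ be disjoint, finite and nonempty, with $n\ge2$. Let $f$ be monotone submodular on their union, and let $\mathrm{OPT}$ be the value of (1). In each round, the agents may simultaneously announce some of their own actions to everyone. Agent $i$ may evaluate $f$ only on sets formed from $Y_i$ and previously announced actions. At the end, each agent outputs one of its own actions.

Robey et al. give every agent an oracle for the whole of $f$. Problem 1 grants less, so our upper bounds also hold under their assumption. Corollary 2 treats general communication graphs.

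### 4.1 Sequential greedy algorithm

In sequential greedy, agent $i$ uses round $i$ to announce its action of largest marginal value. If several agents share a round, their favorite actions may duplicate one another. An agent therefore needs an action that will still be valuable *after* the announcements of the current round, which it cannot yet see.

### 4.2 A single-agent form of Problem 1

A *$B$-chain* is a sequence $h_1,h_2,\dots$ of monotone submodular functions on a finite set such that each difference $h_t-h_{t+1}$ is monotone and at most $B$. It models the residual value of one agent's actions as other agents make announcements.

**Problem 2 (Threshold game).** Fix $\delta\in(0,1/8]$ and $B\ge1$. In round $t$, a player who has seen the terms $h_1,\dots,h_t$ of a $B$-chain chooses a distribution $p_t$ over actions. The round is a *failure* if

$$\max_ah_t(a)\ge1\qquad\text{and}\qquad\bar h_{t+1}(p_t)<1-2\delta.$$

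The goal is to bound the number of failures in terms of $B$ and $\delta$ alone.

## 5 Multiscale Parallel Greedy

### 5.1 Intuition for the MPG algorithm

Playing a uniformly random good action gives a bound that depends on the number of actions. That bound is weak because a failure may remove only a large family of near-duplicates. We need a measure of how many *substantially different* good actions remain.

Let $H_t$ be the Poisson extension of $h_t$. For an integer $J$, define

$$\Psi_t(x)=\sum_{j=0}^{J-1}2^{-j}H_t(2^jx),\qquad\text{so that}\qquad\partial_aΨ_t(x)=\sum_{j=0}^{J-1}\partial_aH_t(2^jx). \tag{4}$$

The score $\partial_a\Psi_t(x)$ tests action $a$ against imagined crowds of $1,2,4,\dots$ copies of the agent's own strategy $x$.

For a coverage function, a target covered with intensity $y\in[2^{-J},1]$ contributes $y\log_2(1/y)+O(y)$ to $\Psi_t$. Thus $\Psi_t$ is an entropy of what the strategy covers. A general submodular function has no targets, and $\Psi_t$ need not be concave. Lemma 4 shows that it still obeys an entropy-like inequality, with constants independent of $J$.

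### 5.2 Description of the steps for MPG (Algorithm 1)

We give two rules for Problem 2, and MPG may use either. All parameters are listed in Appendix A. If no action has $h_t(a)\ge1$, both rules return an arbitrary distribution.

**Rule A.** In round $t$, start from $x=0$. While $|x|\le2B/\delta$ and $\max_a\partial_a\Psi_t(x)>\Lambda$, add $\tau$ to a coordinate attaining this maximum. Return $p_t=x/|x|$.

**Rule B.** First replace every $h_t$ by its clipped version $\min_{U\subseteq S}\{h_t(U)+|S\setminus U|\}$, viewed as a function of $S$. Put

$$A_t=\{a:h_t(a)=1\},\qquad\lambda_t(x)=\max_{a\in A_t}\partial_a\Psi_t(x).$$

Keep a vector $x$ from round to round, initially $0$. In round $t$, let $w$ maximize $\Psi_t(x+2w)$ among vectors supported on $A_t$ with $|w|=\delta$. If $\lambda_t(x)-\lambda_t(x+2w)>\delta$, set $x\leftarrow x+2w$ and repeat. Otherwise return $p_t=w/\delta$.

An agent does not know what value to aim for, so it runs one copy of its rule for each threshold in

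$$\Theta=\{M(1-\delta)^j:\ j\in\mathbb Z_{\ge0},\ (1-\delta)^j\ge1/B\},\qquad M=\max_{a\in Y_i}f(a).$$

An agent with $M=0$ announces arbitrary actions. Otherwise, copy $\theta$ receives $h_t/\theta$ and returns $p_t^\theta$. The agent mixes the copies as $p_t=\sum_\theta\pi_t(\theta)p_t^\theta$, where $\pi_1(\theta)\propto1/\theta$ and

$$\pi_{t+1}(\theta)=\pi_t(\theta)\,\frac{1+\delta s_t(\theta)}{1+\mu_t/\theta},\qquad s_t(\theta)=\mathbf 1\big[\bar h_{t+1}(p_t^\theta)\ge(1-2\delta)\theta\big]. \tag{5}$$

Here $\mu_t\ge0$ is the unique number that makes $\pi_{t+1}$ a distribution.

Finally, fix a number $\ell$ of sweeps. For a list $L$ of announcements, possibly with repetitions, let the set $Z_L$ keep each entry independently with probability $1/\ell$. Define

$$g(L)=\mathbb E f(Z_L),\qquad f_L(S)=\mathbb E\,[f(S\cup Z_L)-f(Z_L)].$$

> **Algorithm 1: MPG at agent $i$.**
> Time is divided into $\ell$ sweeps, each consisting of $q$ blocks of $T$ rounds. In every sweep:
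>
> 1. Choose a block and a round $t^*\in\{1,\dots,T\}$ uniformly and independently.
> 2. When that block begins, start fresh copies of the rule and reset the weights to $\pi_1$.
> 3. In rounds $t=1,\dots,t^*$ of the block, let $h_t$ be the restriction of $f_L$ to $Y_i$, where $L$ lists all announcements made before this round, in any sweep. Compute $p_t$.
> 4. In round $t^*$, announce one action drawn from $p_{t^*}$.
>
> After the last sweep, output one of the agent's $\ell$ announcements uniformly at random.

## 6 Convergence Analysis

**Theorem 1.** *For every instance of Problem 1, every $\varepsilon\in(0,1)$ and every integer $\ell\ge1$, MPG announces exactly $\ell$ actions per agent and returns a feasible set $S$ with*

$$\mathbb E f(S)\ge(1-\varepsilon)\Big(1-\big(1+\tfrac1\ell\big)^{-\ell}\Big)\mathrm{OPT}.$$

*It uses $\ell\,2^{O(1/\varepsilon)}\log n$ rounds with Rule A, and $O(\ell\,\varepsilon^{-4}\log^2(n/\varepsilon))$ rounds with Rule B. All implied constants are absolute.*

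For $\ell=1$, each agent speaks once, to announce its final action, and the ratio is $(1-\varepsilon)/2$.

**Corollary 2.** *Expected ratio $1-1/e-\varepsilon$ is attainable with $\lceil1/\varepsilon\rceil$ announcements per agent in*

$$R=\min\big\{2^{O(1/\varepsilon)}\log n,\ O(\varepsilon^{-5}\log^2(n/\varepsilon))\big\}$$

*rounds. On a connected communication graph with a known diameter bound $d$, it is attainable in $dR$ steps of neighbor-to-neighbor communication. Each link then carries at most $n\lceil1/\varepsilon\rceil$ actions in each direction over the whole run.*

The proofs are in Appendices B and C.

## 7 Lower Bound

The next result allows unlimited local computation and arbitrary broadcast messages. As in Problem 1, an agent can evaluate another agent's action only after it has been announced.

**Theorem 3.** *Let $\alpha\in(0,1]$ and $K\ge1$, and let $n$ be sufficiently large in terms of $\alpha$. Suppose a randomized $R$-round protocol announces at most $Kn$ actions in total and has expected value at least $\alpha\,\mathrm{OPT}$ on every instance with $n$ agents. Then*

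$$R+1>\frac{\log n}{80\log(2K/\alpha)}.$$

For fixed small $\varepsilon$, the round counts in both MPG rows of the table in Section 1 are therefore optimal up to a constant factor, given their numbers of announcements. The proof is in Appendix D.

## 8 Conclusion

The $n$ rounds of sequential greedy can be reduced to $\Theta(\log n)$ with no additional communication, no restriction on the action sets, and an arbitrarily small loss. A constant number of sweeps then comes arbitrarily close to the ratio of CDCG.

Our constants are large, and we make no claim about practical performance. Two questions remain open. Do $\mathrm{poly}(1/\varepsilon)\log n$ rounds suffice? Can $\mathrm{poly}(n)$ announcements per agent give $o(\log n)$ rounds for unrestricted action sets?

## References

- S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. *SODA*, 2018.
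- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.
- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- R. Barbosa, A. Ene, H. Nguyen, and J. Ward. A new framework for distributed submodular maximization. *FOCS*, 2016.
- S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- C. Chekuri and K. Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. *STOC*, 2019.
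- M. Corah and N. Michael. Distributed submodular maximization on partition matroids for planning on large sensor networks. *CDC*, 2018.
- A. Ene, H. Nguyen, and A. Vladu. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- M. Fisher, G. Nemhauser, and L. Wolsey. An analysis of approximations for maximizing submodular set functions—II. *Math. Programming Study*, 1978.
- B. Gharesifard and S. Smith. Distributed submodular maximization with limited information. arXiv:1706.04082, 2017.
- D. Grimsman, M. Ali, J. Hespanha, and J. Marden. The impact of information in greedy submodular maximization. arXiv:1807.10639, 2018.
- R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.
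- W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.
- N. Rezazadeh and S. Kia. Distributed strategy selection: A submodular set function maximization approach. arXiv:2107.14371, 2021.
- A. Robey, A. Adibi, B. Schlotfeldt, H. Hassani, and G. Pappas. Optimal algorithms for submodular maximization with distributed constraints. *L4DC*, 2021. arXiv:1909.13676.
- M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. *NIPS*, 2009.
- H. Sun, D. Grimsman, and J. Marden. Distributed submodular maximization with parallel execution. *ACC*, 2020.
- Q. Zhang, Z. Wan, Y. Yang, L. Shen, and D. Tao. Near-optimal online learning for multi-agent submodular coordination: Tight approximation and communication efficiency. arXiv:2502.05028, 2025.

## Appendix A: Assumptions and Parameters for Theorem 1

The agents know $n$, $\ell$ and $\varepsilon$, and use independent private randomness. As in Robey et al. (2021), they compute the expectations defining the extensions exactly. No smoothness constant or estimate of $\mathrm{OPT}$ is needed.

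Set $q=\lceil8/\varepsilon\rceil$, $\delta=1/q$ and $B=n/\delta$.

- For Rule A, set $k=12q$, $\ b=k+5+\lceil\log_2B\rceil$, $\ \Lambda=q(b+1)$, $\ J=\Lambda+b$, $\ \tau=2^{-J}/\Lambda$, and $Q=1+2^{k+3}\ln(2^{\Lambda+4}B/\delta)$.
- For Rule B, set $J=\lceil\log_2(2B/\delta^2)\rceil$ and $Q=2J^2/\delta^2$.

The number of thresholds is the same for all agents and satisfies $|\Theta|\le1+q\ln B$. Set

$$Q'=q\big(|\Theta|+\ln(B|\Theta|)\big),\qquad T=\lceil q(Q+Q')\rceil.$$

A sweep has $qT$ rounds. This is $2^{O(1/\varepsilon)}\log n$ for Rule A and $O(\varepsilon^{-4}\log^2(n/\varepsilon))$ for Rule B.

Theorem 1 concerns communication, but Rule A also needs few local optimizations. Each call makes at most $1+2B/(\delta\tau)$ steps, which is polynomial in $n$ for fixed $\varepsilon$. A step maximizes a nonnegative combination of marginal values over $Y_i$, the same kind of operation as the ascent step of CDCG. We make no efficiency claim for Rule B.

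## Appendix B: Preliminary Lemmas

Lemma 4 is the basic inequality for the potential. Lemmas 5 and 6 solve Problem 2, and Lemma 7 handles the unknown threshold.

Let $H$ be the Poisson extension of a monotone submodular function, and define $\Psi$ by (4). The gradient of $\Psi$ is nonnegative and nonincreasing. Hence $\Psi$ is concave along nonnegative directions and satisfies (3). Shifting the index in (4) gives

$$\Psi(2u)=2\Psi(u)-2G(u),\qquad\text{where }G(u)=H(u)-2^{-J}H(2^Ju). \tag{6}$$

Since $\nabla G(u)=\nabla H(u)-\nabla H(2^Ju)$ lies between $0$ and $\nabla H(u)$, we have

$$0\le G(u\mid v)\le H(u). \tag{7}$$

Define the symmetric *overlap* $I(u,v)=\Psi(u)+\Psi(v)-\Psi(u+v)$.

**Lemma 4.** *Let $\Lambda>0$, and let $z$ maximize $\Phi(u)=\Psi(u)-\Lambda|u|$ over $u\ge0$, with value $\rho$. Then for every $x\ge0$,*

$$I(x,z)\le4H(x)+\rho/2.$$

*Proof.* A maximizer exists because $\Psi$ is bounded and continuous. By concavity along $u$ and (6),

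$$\Psi(u\mid2v)\ge\tfrac12\Psi(2u\mid2v)=\Psi(u\mid v)-G(u\mid v).$$

Since $I(u,v)=\Psi(u)-\Psi(u\mid v)$, this says

$$I(u,2v)\le I(u,v)+G(u\mid v). \tag{8}$$

Applying (8) once in each argument gives

$$I(2u,2v)\le I(u,v)+G(u\mid v)+G(2v\mid u).$$

On the other hand, (6) gives the identity

$$I(2u,2v)=2I(u,v)-2G(u)+2G(u\mid v).$$

Combine the two and substitute $G(2v\mid u)=G(2v)+G(u\mid2v)-G(u)$. Using (7), we obtain

$$I(u,v)\le G(u)-G(u\mid v)+G(u\mid2v)+G(2v)\le2H(u)+G(2v).$$

Take $u=x$ and $v=z/4$, and then apply (8) and (7) twice. This yields $I(x,z)\le4H(x)+G(z/2)$. Finally, (6) gives

$$\rho=\Phi(z)=2\Phi(z/2)-2G(z/2)\le2\rho-2G(z/2),$$

so $G(z/2)\le\rho/2$. ∎

In the next two proofs we fix a round $t$ and write

$$D=H_t-H_{t+1},\qquad\Gamma(u)=\Psi_t(u)-\Psi_{t+1}(u)=\sum_{j=0}^{J-1}2^{-j}D(2^ju).$$

The function $D$ is the Poisson extension of the monotone function $h_t-h_{t+1}$. Thus $D$ and $\Gamma$ are nondecreasing, and $0\le D\le B$.

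**Lemma 5.** *On any $B$-chain, Rule A has at most $Q=2^{O(1/\delta)}\log(2B)$ failures.*

*Proof.* Let $\Phi_t(u)=\Psi_t(u)-\Lambda|u|$ and $\rho_t=\max_{u\ge0}\Phi_t(u)$. The sequence $\rho_t$ is nonincreasing. We show that at every failure,

$$2^{-\Lambda-1}\le\rho_t\le8B/\delta\qquad\text{and}\qquad\rho_{t+1}\le(1-2^{-k-3})\rho_t. \tag{9}$$

These inequalities bound the number of failures by $1+2^{k+3}\ln(2^{\Lambda+4}B/\delta)=Q$.

Fix a failure $t$. Let $x$ be the vector built in that round, and put $W=H_t(x)$. Some action $a$ has $h_t(a)\ge1$. Then $\partial_a\Psi_t(0)\ge J>\Lambda$, so $x\ne0$.

*Step 1: lower bound on $\rho_t$.* Let $u=2^{-\Lambda-1}e_a$. Keep only the terms $j\le\Lambda+1$ in (4) and use $1-e^{-s}\ge s-s^2/2$. This gives

$$\Psi_t(u)\ge2^{-\Lambda-1}\sum_{j=0}^{\Lambda+1}\big(1-2^{j-\Lambda-2}\big)\ge2^{-\Lambda-1}(\Lambda+1).$$

Hence $\rho_t\ge\Phi_t(u)\ge2^{-\Lambda-1}$.

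*Step 2: properties of $x$.* We have $2^j\tau\le1/\Lambda$ for all $j<J$. By (2), each step of the rule therefore increases $\Psi_t$ by at least $\tau(1-1/\Lambda)\Lambda$. So $\Psi_t(x)\ge(\Lambda-1)|x|$. Concavity along rays gives $\Psi_t(x)\le JW$, and $(\Lambda-1)/J\ge1-\delta$. Consequently,

$$W\ge(1-\delta)|x|,\qquad\Phi_t(x)\ge-|x|\ge-2W. \tag{10}$$

Because the round is a failure, $\bar h_{t+1}(x)<(1-2\delta)|x|\le(1-\delta)W$. For $s\in[0,1]$ we have $H_t(sx)\ge sW$ and $H_{t+1}(sx)\le s\bar h_{t+1}(x)$, so

$$D(sx)\ge s\delta W. \tag{11}$$

Taking $s=1$ gives $W\le B/\delta$, and hence $|x|\le2B/\delta$. The loop therefore stopped because every coordinate of $\nabla\Psi_t(x)$ was at most $\Lambda$.

*Step 3: upper bound on $\rho_t$.* Let $z'$ maximize $\Phi_t$. By (3) and Step 2, $\Phi_t(z'\mid x)\le0$. Lemma 4 gives

$$\rho_t=\Phi_t(z'\mid x)+I_t(x,z')\le4W+\rho_t/2.$$

Thus $\rho_t\le8W\le8B/\delta$.

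*Step 4: contraction.* Let $z$ maximize $\Phi_{t+1}$, and put $\sigma=2^{-k}$. Concavity along $x$ and monotonicity of $\Gamma$ give

$$\rho_t\ge\Phi_{t+1}(z+\sigma x)+\Gamma(z+\sigma x)\ge\rho_{t+1}+\sigma\,\Phi_{t+1}(x\mid z)+\Gamma(\sigma x). \tag{12}$$

Apply Lemma 4 at time $t+1$. Since $H_{t+1}(x)\le W$ and $\rho_{t+1}\le\rho_t\le8W$,

$$\Phi_{t+1}(x\mid z)=\Phi_{t+1}(x)-I_{t+1}(x,z)\ge\Phi_{t+1}(x)-8W.$$

Next, scaling by $\sigma$ shifts the sum defining $\Gamma$ by $k$ places. The $k$ terms gained are each at least $\delta W$ by (11), and the $k$ terms lost total at most $2^{k+1-J}B$. Therefore

$$\frac{\Gamma(\sigma x)}{\sigma}=\sum_{j=-k}^{J-k-1}2^{-j}D(2^jx)\ge\Gamma(x)+k\delta W-2^{k+1-J}B\ge\Gamma(x)+11W.$$

The last inequality uses $k\delta=12$ and $2^{k+1-J}B\le2^{-\Lambda-4}\le\rho_t/8\le W$.

Substitute both estimates into (12), and use $\Phi_{t+1}+\Gamma=\Phi_t$ and (10):

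$$\frac{\rho_t-\rho_{t+1}}{\sigma}\ge\Phi_t(x)+3W\ge W\ge\frac{\rho_t}{8}.$$

This proves (9). ∎

**Lemma 6.** *On any $B$-chain, Rule B has at most $Q=2J^2/\delta^2$ failures.*

*Proof.* *Step 1: clipping preserves the chain.* By monotonicity, the clipped function equals $\hat h_t(S)=\min_U\{h_t(U)+|S\setminus U|\}$ with $U$ unrestricted. It is monotone, and it satisfies $\hat h_t(a)=\min\{h_t(a),1\}$ and $\hat h_t-\hat h_{t+1}\le B$.

For $t'\in\{t,t+1\}$, monotonicity of $h_t-h_{t'}$ and submodularity of $h_{t'}$ give

$$h_t(U)+h_{t'}(U')\ge h_t(U\cap U')+h_{t'}(U\cup U').$$

Checking one element at a time gives

$$|S\setminus U|+|S'\setminus U'|\ge|(S\cap S')\setminus(U\cap U')|+|(S\cup S')\setminus(U\cup U')|.$$

Add these inequalities at the minimizers $U$ and $U'$ to get

$$\hat h_t(S)+\hat h_{t'}(S')\ge\hat h_t(S\cap S')+\hat h_{t'}(S\cup S').$$

For $t'=t$ this is submodularity. For $t'=t+1$ and $S'\subseteq S$, it says that $\hat h_t-\hat h_{t+1}$ is monotone. So the clipped functions form a $B$-chain. Every failure for the original chain is a failure for the clipped chain, and we now drop the hats.

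*Step 2: the potential gains little.* The sets $A_t$ shrink with $t$. The current value $\lambda_t(x)$ lies in $[0,J]$ and never increases when $t$ or $x$ increases. There are therefore at most $J/\delta$ updates of $x$ in the entire run. By (3), each raises $\Psi_t(x)$ by at most $2\delta J$.

Thus the current value $\Psi_t(x)$ starts at $0$, stays nonnegative, and gains at most $2J^2$ in total. It loses $\Gamma(x)\ge0$ when $t$ advances. It suffices to show that $\Gamma(x)\ge\delta^2$ at each failure.

*Step 3: each failure costs $\delta^2$.* Let $x$ and $w$ be the final vectors of round $t$. By first-order optimality, $\partial_a\Psi_t(x+2w)=\lambda_t(x+2w)$ on the support of $w$. So (3) and the stopping condition give

$$\Psi_t(w\mid x)-\Psi_t(w\mid x+w)\le\delta\lambda_t(x)-\delta\lambda_t(x+2w)\le\delta^2.$$

The same difference for $\Psi_{t+1}$ is nonnegative. Hence $\Gamma(w\mid x)-\Gamma(w\mid x+w)\le\delta^2$.

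Subtracting the identities (6) for times $t$ and $t+1$, and using $2^{1-J}B\le\delta^2$, gives $2D(u)\le2\Gamma(u)-\Gamma(2u)+\delta^2$. Take $u=x+w$ and use monotonicity of $D$ and $\Gamma$:

$$
\begin{aligned}
2D(w)&\le2\Gamma(x+w)-\Gamma(x+2w)+\delta^2\\
&=\Gamma(x)+\Gamma(w\mid x)-\Gamma(w\mid x+w)+\delta^2\ \le\ \Gamma(x)+2\delta^2.
\end{aligned}
$$

Since $w$ is supported on $A_t$, we have $H_t(w)\ge1-e^{-\delta}\ge\delta-\delta^2/2$. At a failure, $H_{t+1}(w)\le\bar h_{t+1}(w)<\delta-2\delta^2$. So $2D(w)\ge3\delta^2$, and $\Gamma(x)\ge\delta^2$. ∎

Both rules terminate even if the differences $h_t-h_{t+1}$ exceed $B$, so every copy run by MPG is well defined.

**Lemma 7.** *Let $h_1,\dots,h_{T+1}$ be an $\mathrm{OPT}$-chain on $Y_i$ with $h_1\le f$. For every $o\in Y_i$, the mixtures $p_t$ of Section 5.2 satisfy*

$$\frac1T\sum_{t=1}^T\bar h_{t+1}(p_t)\ge(1-5\delta)\,h_{T+1}(o)-\frac{2\delta\,\mathrm{OPT}}n.$$

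*Proof.* Put $v=h_{T+1}(o)$, so $v\le M\le\mathrm{OPT}$. We may assume $v>2\delta\,\mathrm{OPT}/n$. Let $\theta$ be the largest number $M(1-\delta)^j$, with $j\ge0$, that is at most $v$. Then $\theta\ge(1-\delta)v\ge\mathrm{OPT}/B$. Hence $\theta\in\Theta$, and $(h_t/\theta)$ is a $B$-chain. Also $h_t(o)\ge\theta$ throughout. Lemma 5 or Lemma 6 gives $\sum_ts_t(\theta)\ge T-Q$.

Define

$$V_t=\sum_{\theta'}\pi_t(\theta')\theta',\qquad r_t=\sum_{\theta'}\pi_t(\theta')\theta's_t(\theta').$$

Multiplying (5) at $\theta'$ by $\theta'+\mu_t$ and summing over $\theta'$ gives $V_{t+1}+\mu_t=V_t+\delta r_t$. The initial weights satisfy $V_1\le|\Theta|\theta$ and $\pi_1(\theta)\ge1/(B|\Theta|)$. Therefore $\sum_t\mu_t\le|\Theta|\theta+\delta\sum_tr_t$.

Take logarithms in (5) and use $\pi_{T+1}(\theta)\le1$:

$$\ln(1+\delta)\sum_ts_t(\theta)\le\ln(B|\Theta|)+\sum_t\frac{\mu_t}\theta\le\delta Q'+\frac\delta\theta\sum_tr_t.$$

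Since $\ln(1+\delta)\ge\delta(1-\delta)$ and $Q+Q'\le\delta T$, it follows that

$$\sum_tr_t\ge\theta\big[(1-\delta)(T-Q)-Q'\big]\ge(1-2\delta)\theta T.$$

Finally, $\bar h_{t+1}(p_t)\ge(1-2\delta)r_t$ by the definition of $s_t$, and $(1-2\delta)^2(1-\delta)\ge1-5\delta$. ∎

## Appendix C: Proof of Theorem 1

The numbers of rounds and announcements follow from Algorithm 1 and Appendix A. It remains to prove the approximation guarantee.

*Announcements produce chains.* Suppose $L^+$ extends $L$ by at most one action per agent. Couple the random sets so that $Z_L\subseteq Z_{L^+}$. Then

$$f_L(S)-f_{L^+}(S)=\mathbb E\big[f(Z_{L^+})-f(Z_L)\big]-\mathbb E\big[f(S\cup Z_{L^+})-f(S\cup Z_L)\big].$$

The first expectation is at most $\mathrm{OPT}$, because the added actions form a feasible set. The second is nonnegative and nonincreasing in $S$. So the successive functions $f_L$ form an $\mathrm{OPT}$-chain. Also $f_L\le f$, and appending an action $a$ to $L$ increases $g$ by exactly $f_L(a)/\ell$.

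*A benchmark.* Let $O=\{o_1,\dots,o_n\}$ be optimal, with $o_i\in Y_i$. Put $\omega_i=f(o_i\mid\{o_1,\dots,o_{i-1}\})$, so that $\sum_i\omega_i=\mathrm{OPT}$. For every list $L$, submodularity gives

$$\mathrm{OPT}-g(L)\le f_L(O)=\sum_i\mathbb E f\big(o_i\mid Z_L\cup\{o_1,\dots,o_{i-1}\}\big)\le\sum_i\min\{\omega_i,f_L(o_i)\}. \tag{13}$$

*One sweep.* Let $L$ and $L'$ be the lists before and after a sweep, and let $a_i$ be the announcement of agent $i$ in it. Let $L_i$ list all other announcements up to and including the round of $a_i$, and put $\gamma_i=f_{L_i}(a_i)$. Adding the announcements in chronological order, with ties broken arbitrarily, shows that

$$\ell\,\big(g(L')-g(L)\big)\ge\sum_i\gamma_i. \tag{14}$$

Fix $i$. Condition on all earlier sweeps and on the randomness of all other agents. Consider the *silent run*, in which agent $i$ announces nothing during this sweep. Under the conditioning, this run is deterministic. The other agents make the same announcements in the real and silent runs up to and including the round in which $i$ speaks.

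Suppose $i$ picks round $t$ of block $c$, and let $h_1,\dots,h_{T+1}$ be the chain of block $c$ in the silent run. Then $a_i$ is drawn from the distribution $p_t$ computed on that chain, and $\gamma_i=h_{t+1}(a_i)$.

Let $v_c$ be the residual value of $o_i$ after $c$ blocks of the silent run, and put $\tilde v_c=\min\{\omega_i,v_c\}$. Apply Lemma 7 to each block. Under the conditioning,

$$\mathbb E\gamma_i\ge\frac1q\sum_{c=1}^q(1-5\delta)\tilde v_c-\frac{2\delta\,\mathrm{OPT}}n\ge\frac1q\sum_{c=1}^q\tilde v_{c-1}-6\delta\omega_i-\frac{2\delta\,\mathrm{OPT}}n.$$

The second inequality uses $0\le\tilde v_c\le\omega_i$ and $1/q=\delta$.

If $i$ picks block $c$, then the real list $L'$ contains the silent list after $c-1$ blocks. In that case $f_{L'}(o_i)\le v_{c-1}$. Removing the conditioning, we get

$$\mathbb E\gamma_i\ge\mathbb E\min\{\omega_i,f_{L'}(o_i)\}-6\delta\omega_i-\frac{2\delta\,\mathrm{OPT}}n.$$

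Sum over $i$ and use (13) and (14):

$$\ell\,\big(\mathbb Eg(L')-\mathbb Eg(L)\big)\ge(1-8\delta)\mathrm{OPT}-\mathbb Eg(L').$$

*All sweeps.* Let $u_s$ be $(1-8\delta)\mathrm{OPT}$ minus the expected value of $g$ after $s$ sweeps. The last inequality says $u_s\le u_{s-1}/(1+1/\ell)$. Since $8\delta\le\varepsilon$, the final list $L^*$ satisfies

$$\mathbb Eg(L^*)\ge(1-\varepsilon)\big(1-(1+1/\ell)^{-\ell}\big)\mathrm{OPT}.$$

*Rounding.* Fix $L^*$. One agent at a time, replace the independent sampling of its $\ell$ entries by a uniform choice of one entry. Condition on the set $U$ contributed by the other agents. By submodularity, independent sampling has expected value at most $f(U)+\frac1\ell\sum_af(a\mid U)$, where $a$ ranges over the agent's entries. The uniform choice has exactly this expected value. No replacement lowers the expectation, so $\mathbb Ef(S)\ge\mathbb Eg(L^*)$. ∎

**Proof of Corollary 2.** Since $(1+1/\ell)^{\ell+1}\ge e$, we have $(1+1/\ell)^{-\ell}\le1/e+1/(2\ell)$. Apply Theorem 1 with accuracy $\varepsilon/2$ and $\ell=\lceil1/\varepsilon\rceil$. On a graph, simulate each round by $d$ steps of flooding, in which every node forwards each announcement once. ∎

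## Appendix D: Proof of Theorem 3

*The instance.* Put

$$m=\lceil\sqrt n\rceil,\qquad P=\lfloor\tfrac14\log_2n\rfloor,\qquad C=\frac{\alpha n}{4(P+1)}.$$

Give each agent $m$ actions. Each action independently receives level $j\ge1$ with probability $2^{-j}$. Let $X_j$ be the set of actions of level $j$, and define

$$f^{(s)}(S)=\sum_{j\le s}\min\{|S\cap X_j|,\ C+m\}+\sum_{j>s}|S\cap X_j|.$$

The objective is $f=f^{(P)}$, which is monotone submodular. A given agent has no action of level above $P$ with probability at most $\exp(-n^{1/4})$. Hence $\mathrm{OPT}=n$ with probability $1-o(1)$.

Suppose $R+1\le\log n/(80\log(2K/\alpha))$, and fix the protocol's random bits. Treat the outputs as announcements in round $R+1$. Let $N_r$ be the number of actions first announced in round $r$, so that $\sum_rN_r\le(K+1)n$. Define a frontier by

$$\phi_0=0,\qquad\phi_r=\phi_{r-1}+\lceil\log_2(2+4N_r/C)\rceil.$$

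*The frontier stays at most $P$.* Let $u=(P+1)/(R+1)$. Then $u\ge20\log_2(2K/\alpha)\ge20$. By concavity of the logarithm,

$$\frac{\phi_{R+1}}{R+1}\le\log_2\Big(4+\frac{32(K+1)u}\alpha\Big)\le\log_2(34u)+\log_2\frac{2K}\alpha\le\frac u2+\frac u{20}<u.$$

Thus $\phi_{R+1}\le P$.

*A modified run.* Answer all queries made in preparing round $r$ with $f^{(\phi_{r-1})}$ in place of $f$. If this run would exceed the announcement budget, stop it just before that round.

Before round $r$, reveal the levels of all previously announced actions. For every other action, reveal the minimum of its level and $\phi_{r-1}+1$. This information determines all answers so far, and hence the announcements of round $r$ and the value $\phi_r$. Given this information, the unannounced actions above level $\phi_{r-1}$ have independent levels, each distributed as $\phi_{r-1}$ plus a fresh level.

For $j\le P+1$, let $U_j$ count the actions of level at least $j$ that are first announced in a round $r$ with $\phi_r<j$. The contribution of such a round is conditionally a sum of independent Bernoulli variables, with mean

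$$\nu_r\le N_r\,2^{\phi_{r-1}+1-j}\le\tfrac C4\,2^{\phi_r+1-j}.$$

The $\phi_r$ are strictly increasing integers, so these means always sum to at most $C/2$. A sum $\xi$ of independent Bernoulli variables with mean $\nu$ satisfies $\mathbb E\,2^\xi\le e^\nu$. Conditioning round by round gives $\mathbb E\big[2^{U_j}e^{-\sum_r\nu_r}\big]\le1$. Therefore

$$\Pr[U_j\ge C]\le2^{-C}e^{C/2}\le e^{-C/6}.$$

With probability $1-o(1)$, we thus have $U_j<C$ for all $j\le P+1$.

*Comparison with the real run.* Assume this event, and consider a query made in preparing round $r$. For each level $j$ with $\phi_{r-1}<j\le P$, the query contains fewer than $C$ announced actions of that level, and at most $m$ of the querying agent's own actions. The cap $C+m$ is therefore inactive at all these levels, and $f^{(\phi_{r-1})}$ agrees with $f$ on the query. By induction, the modified and real runs coincide. In particular, the modified run is not stopped.

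Since $\phi_{R+1}\le P$, the output contains at most $U_{P+1}<C$ actions of level above $P$. Its value is at most $(P+1)(C+m)=\alpha n/4+o(n)$. Outside the event, its value is at most $n$.

Averaging over the instance and the random bits, the protocol has expected value at most $\alpha n/4+o(n)$. Its guarantee requires at least $\alpha(1-o(1))n$. The error terms do not depend on $K$ or on the protocol, so this is a contradiction for large $n$. ∎
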